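\documentclass[manuscript,nonacm]{acmart}
\setcopyright{none}
\acmDOI{}
\usepackage{algorithm,bm}
\usepackage{algpseudocode}
\theoremstyle{acmplain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[A Short Proof of Consistency for Prompt Selection]{A Short Proof of Consistency for Prompt Selection via Simulation Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quality of a prompt for a language model is measured through noisy and costly trials. Zhang, He, Righter, and Zheng allocate such trials among finitely many prompts with a Bayesian upper confidence bound rule. Their main theorem states that the rule is consistent under every square-integrable prior, and their proof constructs and identifies the limits of the posterior moments. We give a shorter proof of the full theorem in which no posterior quantity has to converge. We bound the exploration bonus of the least-evaluated prompt by a random variable with small expectation and apply Fatou's lemma once. The same proof gives consistency when the posterior moments are estimated from as few as two posterior draws per round. We also reprove their theorem for a growing candidate set, using a short connectedness argument in place of a minorization bound for the search chain.
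\end{abstract}
\maketitle

\section{Introduction}

A user who cannot retrain a language model can still improve its output by choosing a better prompt. Each trial of a prompt costs a call to the model and returns a random score, so the choice is a simulation optimization problem. Zhang, He, Righter, and Zheng \cite{zhang} treat it in two stages. A random search first produces finitely many candidate prompts. A rule called the \emph{modified upper confidence bound} (M-UCB) then decides which candidate to evaluate in each round. The rule combines a posterior mean, a posterior standard deviation, and a bonus for candidates with few evaluations.

The main theoretical result of \cite{zhang}, Theorem 1 there, is that M-UCB is consistent: the mean score of the selected prompt converges almost surely to the best mean score among the candidates. By the strong law of large numbers, it suffices to show that every candidate is evaluated infinitely often.

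There are two obstacles to showing this. First, the prior is arbitrary apart from a moment condition, so there is no formula from which to read off the decay of the posterior variance. Second, the prior may couple the candidates, so the posterior of a neglected candidate keeps changing while others are evaluated. The proof in \cite{zhang} handles both by studying the posterior in the limit. It applies L\'evy's upward martingale convergence theorem to the first and second posterior moments. It then shows that a candidate's mean score, on the event that the candidate is evaluated infinitely often, is measurable with respect to the infinite history, and it uses this to identify the limits. In this work, we show that none of these steps is needed.

\subsection{Introduction to Our Method and Results}

Our method uses two bounds on expectations, each valid in any fixed round and under any sampling rule. The posterior mean is on average no larger in absolute value than the unknown score. On the event that a candidate has $m$ observations, its posterior variance is on average at most the mean squared error of an average of $m$ observations. Only finitely many rounds go to candidates with fewer than $m$ observations, so these two bounds control all late rounds.

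We obtain the following results, with Proposition \ref{prop.search} and Theorems \ref{thm.main} and \ref{thm.end} numbered as in \cite{zhang}.
\begin{enumerate}
\item We prove the consistency of M-UCB (Theorem \ref{thm.main}) under the original hypotheses. The only limit theorems used are Fatou's lemma and the strong law of large numbers. The whole proof is in Appendix \ref{sec.proof_main} and depends on no other result of this paper or of \cite{zhang}.
\item We prove that the search stage generates a dense set of candidates (Proposition \ref{prop.search}) by showing that its set of limit points is both open and closed. Together with the first result, this gives the consistency of the two stages combined (Theorem \ref{thm.end}).
\item We show that M-UCB stays consistent when its moments are estimated from a fixed number $K\geq2$ of posterior draws (Corollary \ref{cor.mc}). These estimates need not converge as the budget grows, and the theorem of \cite{zhang} does not cover them.
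\end{enumerate}

\subsection{Literature Review}

The closest work is \cite{zhang}, which contains the only earlier proofs of Proposition \ref{prop.search} and Theorems \ref{thm.main} and \ref{thm.end} that we know of. The model, the algorithm, and these three statements are due to its authors. From their proof of Theorem \ref{thm.main} we keep the idea of dividing the acquisition function by the exploration weight and comparing a well-evaluated candidate with a neglected one, as well as the final use of the strong law. The last two steps of our proof of Theorem \ref{thm.end} follow theirs, with a differently arranged union bound.

Proving consistency by showing that every alternative is sampled infinitely often is standard in Bayesian ranking and selection. Frazier and Powell \cite{frazier} give a general sufficient condition for this property, and Cakmak, Gao, and Zhou \cite{cakmak} establish it for a Gaussian process procedure. Bect, Bachoc, and Ginsbourger \cite{bect} obtain consistency of Gaussian process designs from supermartingales and the convergence of posterior distributions.

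The tools in our proofs are also known. That the posterior mean has no larger Bayes risk than any other estimator is a basic fact of estimation under squared loss \cite[Chapter 4]{lehmann}. Setting aside the first $m$ evaluations of each alternative is a familiar step from the analysis of UCB1 by Auer, Cesa-Bianchi, and Fischer \cite{auer}. Russo and Van Roy \cite{russo} control a Bayesian algorithm under a general prior by averaging frequentist estimates, and our variance bound is in that spirit. For the search stage, lower semicontinuous transition probabilities are a standard device in Markov chain theory \cite[Chapter 6]{meyn}. We combine them with one direction of L\'evy's conditional Borel--Cantelli lemma \cite[Section 12.15]{williams}, whose short proof we include.

\section{Problem Description}
\label{sec.problem}

In the framework of \cite{zhang}, a fixed decoder turns each vector $X$ in the latent space $\tilde{\mathcal X}=[-1,1]^{\tilde D}$, $\tilde D\geq1$, into a prompt with mean score $v(X)$. The search stage supplies latent vectors $X_1,\ldots,X_N$. Each is stored with a lower-dimensional representation $z_n$, and we write $\mathcal Z=\{z_1,\ldots,z_N\}$ for the indexed candidate set and $V_n=v(z_n)=v(X_n)$ for the mean scores. How the decoder and the representations are built plays no role below.

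The $m$-th evaluation of $z_n$ returns
\begin{equation}
\label{eq.obs}
\widehat v_{n,m}=V_n+\epsilon_{n,m},
\end{equation}
where, for each $n$, the noises $\epsilon_{n,1},\epsilon_{n,2},\ldots$ are i.i.d.\ $\mathcal N(0,s_n^2)$. These variables are defined for all $m$, whether or not the evaluation takes place, and so are the averages
\[
\bar v_{n,m}=\frac1m\sum_{\ell=1}^m\widehat v_{n,\ell}.
\]
One candidate is evaluated in each round, and $r_n(t)$ counts the evaluations of $z_n$ in rounds $1,\ldots,t$. After $T$ rounds, a candidate $\widehat z_T^*$ is selected, with the aim of making $v(\widehat z_T^*)$ large.

\section{Search Stage}
\label{sec.search}

We use the stylized search model of \cite{zhang}. It is needed for Theorem \ref{thm.end} but not for Theorem \ref{thm.main}.

\begin{assumption}
\label{ass.search}
\begin{enumerate}
\item[]
\item A symmetric function $F:\tilde{\mathcal X}\times\tilde{\mathcal X}\to\mathbb R$, continuous in each argument separately, and thresholds $c_1<c_2$ are given. For every $x\in\tilde{\mathcal X}$, the set
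\[
\mathcal A(x)=\{y\in\tilde{\mathcal X}:c_1<F(x,y)<c_2\}
\]
is nonempty.
\item The search starts from $\xi_0=x_0\in\tilde{\mathcal X}$. Given the past, it proposes $Y_{t+1}\sim\mathcal N(\xi_t,\bm\Sigma_p)$, where $\bm\Sigma_p$ is a fixed positive definite matrix. If $Y_{t+1}\in\mathcal A(\xi_t)$, the proposal is accepted and $\xi_{t+1}=Y_{t+1}$. Otherwise $\xi_{t+1}=\xi_t$.
\end{enumerate}
\end{assumption}

Let $X_1,X_2,\ldots$ be the accepted proposals in order. The \emph{reachable set} $\mathcal X_\infty$ consists of the points of $\tilde{\mathcal X}$ all of whose neighborhoods are visited by $(\xi_t)$ with positive probability.

\begin{proposition}[Zhang et al.]
\label{prop.search}
Let Assumption \ref{ass.search} hold, with any starting point $x_0$. Almost surely, infinitely many proposals are accepted, and both $(\xi_t)$ and $(X_n)$ are dense in $\tilde{\mathcal X}$. In particular, $\mathcal X_\infty=\tilde{\mathcal X}$.
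\end{proposition}

The original proof bounds the two-step transition density from below near the diagonal and chains this bound along line segments to obtain a global minorization. Our proof, in Appendix \ref{sec.proof_search}, needs no quantitative bound. It shows that the set of limit points of the search contains $\mathcal A(x)$ whenever it contains $x$. By symmetry this closed set is also open, so it is the whole cube.

\section{Evaluation and Selection Stage}
\label{sec.evaluation}

We now fix the candidate set. Section \ref{sec.model} specifies the posterior, and Section \ref{sec.acquisition} states the algorithm and the consistency theorems. Section \ref{sec.mc} treats estimated posterior moments.

\subsection{Bayesian Parametric Surrogate Model}
\label{sec.model}

The mean scores are modeled as $V_n=\bm f(z_n;\bm W)$, where $\bm f$ is known and $\bm W$ has prior $\pi$. The noises in (\ref{eq.obs}) are independent of one another and of $\bm W$, and their variances are treated as known. Let $\F_t$ be the $\sigma$-algebra generated by the choices and scores of the first $t$ rounds. The exact posterior mean and standard deviation are
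\begin{equation}
\label{eq.moments}
\mu_t(z_n)=\E[V_n\mid\F_t],\qquad \sigma_t(z_n)=\Var[V_n\mid\F_t]^{1/2}.
\end{equation}
As in \cite{zhang}, probabilities and expectations are taken over the prior as well as the evaluations.

\subsection{Acquisition Function \& Consistency}
\label{sec.acquisition}

Given a deterministic sequence of weights $\beta_t$ and a nonincreasing function $\gamma$ on $\{0,1,2,\ldots\}$, the M-UCB acquisition function is
\begin{equation}
\label{eq.ucb}
\alpha_t(z_n)=\mu_t(z_n)+\beta_t\bigl(\sigma_t(z_n)+\gamma(r_n(t))\bigr).
\end{equation}
Algorithm \ref{alg.1} gives the procedure. Ties may be broken using the history or independent randomness.

\begin{algorithm}[ht]
\caption{Evaluation and selection with M-UCB \cite{zhang}}
\label{alg.1}
\begin{algorithmic}[1]
\State Carry out a finite warm-up of $T_W$ evaluations, not depending on the budget $T$.
\For{$t=T_W,\ldots,T-1$}
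\State In round $t+1$, evaluate a candidate that maximizes $\alpha_t$.
\EndFor
\State \Return a candidate $\widehat z_T^*$ that maximizes $\bar v_{n,r_n(T)}$ among those with $r_n(T)>0$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}
\label{ass.ucb}
\begin{enumerate}
\item[]
\item $\E[V_n^2]<\infty$ for every $n$.
\item $\beta_t\to\infty$ as $t\to\infty$.
\item $\gamma$ is strictly positive, and $\gamma(m)\to0$ as $m\to\infty$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Zhang et al.]
\label{thm.main}
Let $\mathcal Z$ be finite and nonempty, and let Assumption \ref{ass.ucb} hold. Almost surely, Algorithm \ref{alg.1} satisfies $r_n(T)\to\infty$ for every $n$, and
\[
\lim_{T\to\infty}v(\widehat z_T^*)=\max_{z_n\in\mathcal Z}v(z_n).
\]
\end{theorem}

The proof, in Appendix \ref{sec.proof_main}, comes down to the inequality
\[
\E\Bigl[\lim_{t\to\infty}\gamma\bigl(\min_n r_n(t)\bigr)\Bigr]\leq\gamma(m)+\frac{s_1+\cdots+s_N}{\sqrt m}\qquad\text{for all }m\geq1.
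\]
The right side tends to zero as $m$ grows. The left side would be positive if some candidate were abandoned with positive probability.

The second theorem lets the candidate set grow along a single run of the search.

\begin{theorem}[Zhang et al.]
\label{thm.end}
Let Assumption \ref{ass.search} hold. Suppose that the random function $v$ is almost surely lower semicontinuous and bounded above on $\mathcal X_\infty$. On a common probability space, run Algorithm \ref{alg.1} once for each $N$, on the candidates given by $X_1,\ldots,X_N$. Suppose that each run satisfies the following conditions.
\begin{enumerate}
\item Assumption \ref{ass.ucb} holds with $V_n=v(X_n)$ and $\gamma(m)=2/\sqrt{m+1}$.
\item The moments are given by (\ref{eq.moments}), with the candidates' locations and representations included in every $\F_t$.
\item For each $n\leq N$, the noises of candidate $n$ are i.i.d.\ $\mathcal N(0,s_{N,n}^2)$, with deterministic $s_{N,n}^2\leq b$. The constant $b\in(0,\infty)$ is common to all runs.
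\end{enumerate}
Let $\varsigma_N>0$ be deterministic with $\varsigma_N^2\log(N+1)\to0$, and stop run $N$, whose warm-up has length $T_W^{(N)}$, at
\[
T_N=\inf\Bigl\{t>T_W^{(N)}:\max_{n\leq N}\bigl(\sigma_t(z_n)+\gamma(r_n(t))\bigr)\leq\varsigma_N\Bigr\}.
\]
Then, almost surely, every $T_N$ is finite and
\[
\lim_{N\to\infty}v(\widehat z^*_{T_N})=\sup_{X\in\mathcal X_\infty}v(X).
\]
\end{theorem}

We prove this in Appendix \ref{sec.proof_end}. Convergence of the posterior is unnecessary here too, because the stopping rule asks only that the standard deviations be small in one round.

\subsection{Computational Implementation}
\label{sec.mc}

When (\ref{eq.moments}) has no closed form, Zhang et al.\ estimate it from $K$ posterior draws. They show that the maximum of the estimated acquisition function converges in a fixed round as $K\to\infty$ \cite[Appendix A.3]{zhang}. Since our proof uses only bounds on expectations, it gives consistency with $K$ held fixed.

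\begin{corollary}
\label{cor.mc}
Fix $K\geq2$. After each round $t$, use auxiliary randomness to draw $\widehat{\bm W}_1,\ldots,\widehat{\bm W}_K$, each having the posterior as its conditional law given $\F_t$. The draws may depend on one another. In (\ref{eq.ucb}), replace $\mu_t(z_n)$ and $\sigma_t(z_n)$ by the sample mean and sample standard deviation of $\bm f(z_n;\widehat{\bm W}_1),\ldots,\bm f(z_n;\widehat{\bm W}_K)$. Then Theorem \ref{thm.main} remains true.
\end{corollary}

The proof is in Appendix \ref{sec.proof_mc}.

\section{Conclusion}

We have derived the consistency of M-UCB from two moment bounds and Fatou's lemma, and the coverage of the search stage from connectedness. The results share the limitations of the original theorems. They hold almost surely under the prior, so they may fail on a null set of parameters. They give no convergence rate, and the search model is a simplification of the procedure used in practice. Corollary \ref{cor.mc} also requires draws from the true posterior. To extend it to a variational approximation, it would suffice to prove bounds like (\ref{eq.bounds}) below for that approximation.

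\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop.search}}
\label{sec.proof_search}

Topological terms are relative to $\tilde{\mathcal X}$. Each $\mathcal A(x)$ is open, and $y\in\mathcal A(x)$ if and only if $x\in\mathcal A(y)$. Acceptance is a measurable event, since rounding the first argument of $F$ to finer and finer grids exhibits $F$ as a pointwise limit of Borel functions.

Let $\varphi$ be the $\mathcal N(0,\bm\Sigma_p)$ density. For $U$ in a countable base of open sets, the probability of an accepted move from $x$ into $U$ is
\[
q_U(x)=\int_U\mathbf 1\{x\in\mathcal A(y)\}\,\varphi(y-x)\,\mathrm dy.
\]
The integrand is lower semicontinuous in $x$, so $q_U$ is too, by Fatou's lemma. Moreover, $q_U(x)>0$ whenever $U$ meets $\mathcal A(x)$, because a nonempty open subset of the cube has positive volume.

Let $B_t$ be the event that $Y_{t+1}$ is accepted and lies in $U$. For every $u\geq0$,
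\[
\E\sum_{t\geq u}q_U(\xi_t)\,\mathbf 1\{\text{none of }B_u,\ldots,B_{t-1}\text{ occurs}\}=\mathbb P\Bigl(\bigcup_{t\geq u}B_t\Bigr)\leq1.
\]
Hence all these sums are finite almost surely, simultaneously for all $u$ and $U$. Fix a path on which they are. On this path, $q_U(\xi_t)\to0$ for every $U$ that receives only finitely many accepted proposals.

Let $L$ be the set of subsequential limits of $(\xi_t)$. It is closed, and it is nonempty by compactness. If $x\in L$ and $U$ meets $\mathcal A(x)$, then $\limsup_t q_U(\xi_t)\geq q_U(x)>0$, so $U$ receives infinitely many accepted proposals. Thus there are infinitely many acceptances, and
\[
\mathcal A(x)\subseteq L\qquad\text{for every }x\in L.
\]
Given $x\in L$, choose $y\in\mathcal A(x)$. Then $y\in L$, so $x\in\mathcal A(y)\subseteq L$. This shows that $L$ is open. Since the cube is connected, $L=\tilde{\mathcal X}$.

Finally, $(\xi_t)$ is the sequence $x_0,X_1,X_2,\ldots$ with each term repeated finitely many times. So $(X_n)$ has the same subsequential limits, and both sequences are dense. \qed

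\subsection{Proof of Theorem \ref{thm.main}}
\label{sec.proof_main}

Fix $m\geq1$, and let $I_{n,t}=\mathbf 1\{r_n(t)\geq m\}$. Both $I_{n,t}$ and $I_{n,t}\bar v_{n,m}$ are $\F_t$-measurable, so
\[
I_{n,t}\,\sigma_t^2(z_n)=\Var\bigl[I_{n,t}(V_n-\bar v_{n,m})\mid\F_t\bigr]\leq\E\bigl[(V_n-\bar v_{n,m})^2\mid\F_t\bigr].
\]
The right side has expectation $s_n^2/m$. Jensen's inequality now gives both bounds in
\begin{equation}
\label{eq.bounds}
\E\bigl[I_{n,t}\,\sigma_t(z_n)\bigr]\leq\frac{s_n}{\sqrt m},\qquad \E|\mu_t(z_n)|\leq\E|V_n|.
\end{equation}

At most $Nm$ rounds evaluate a candidate that has fewer than $m$ earlier evaluations. So on every path, for all large $t$, we have $\beta_t>0$, and round $t+1$ evaluates a maximizer $z_k$ of $\alpha_t$ with $r_k(t)\geq m$. Let $z_j$ be a candidate with the smallest count, $\rho_t=\min_n r_n(t)$. Dividing $\alpha_t(z_j)\leq\alpha_t(z_k)$ by $\beta_t$ and dropping $\sigma_t(z_j)\geq0$ gives
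\begin{equation}
\label{eq.compare}
\gamma(\rho_t)\leq\gamma(r_k(t))+\sigma_t(z_k)+\frac{\mu_t(z_k)-\mu_t(z_j)}{\beta_t}
\leq\gamma(m)+\sum_{n=1}^N\Bigl(I_{n,t}\,\sigma_t(z_n)+\frac{|\mu_t(z_n)|}{\beta_t}\Bigr).
\end{equation}
The left side has a limit because $\rho_t$ is nondecreasing. Take the lower limit in $t$ and then the expectation. By Fatou's lemma, (\ref{eq.bounds}), and $\beta_t\to\infty$,
\begin{equation}
\label{eq.key}
\E\Bigl[\lim_{t\to\infty}\gamma(\rho_t)\Bigr]\leq\gamma(m)+\sum_{n=1}^N\frac{s_n}{\sqrt m}.
\end{equation}
Letting $m\to\infty$ shows that $\gamma(\rho_t)\to0$ almost surely. As $\gamma$ is strictly positive, $\rho_t\to\infty$.

The selected candidate has the largest observed average, so the strong law of large numbers gives, almost surely,
\begin{equation}
\label{eq.select}
0\leq\max_nV_n-v(\widehat z_T^*)\leq2\max_n\bigl|\bar v_{n,r_n(T)}-V_n\bigr|\longrightarrow0.
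\end{equation}
This proves the theorem. \qed

\paragraph{Hypotheses used.}
Beyond Assumption \ref{ass.ucb}, the proof needs only (\ref{eq.moments}), with $\F_t$ containing the history, and noises that are i.i.d., centered, and of finite variance for each candidate. The monotonicity of $\gamma$ can be dropped by writing $\sup_{\ell\geq m}\gamma(\ell)$ for $\gamma(m)$ in (\ref{eq.compare}) and (\ref{eq.key}).

\subsection{Proof of Theorem \ref{thm.end}}
\label{sec.proof_end}

\paragraph{Finite stopping times.}
The argument of Appendix \ref{sec.proof_main} applies to run $N$, so $\rho_t\to\infty$ almost surely in that run. For each $m$, the indicators in (\ref{eq.bounds}) therefore eventually equal one, and Fatou's lemma gives
\[
\E\Bigl[\liminf_{t\to\infty}\sum_{n=1}^N\sigma_t(z_n)\Bigr]\leq N\sqrt{b/m}.
\]
Since $m$ is arbitrary, the lower limit is zero almost surely. Together with $\gamma(\rho_t)\to0$, this gives $T_N<\infty$. There are countably many runs, so almost surely all of them stop.

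\paragraph{Uniform accuracy.}
Let $e_{N,n,m}$ be the average of the first $m$ noises of candidate $n$ in run $N$. The Gaussian tail bound gives
\[
\mathbb P\Bigl(e_{N,n,m}^2>\frac{6b\log(Nm)}{m}\Bigr)\leq\frac{2}{(Nm)^3},
\]
which is summable over $N\geq1$, $n\leq N$, and $m\geq1$. By the Borel--Cantelli lemma, almost surely none of these events occurs once $N$ is large. For large $N$, the stopping rule also forces $r_n(T_N)\geq4\varsigma_N^{-2}-1\geq\varsigma_N^{-2}$ for every $n\leq N$. Hence $\Delta_N=\max_{n\leq N}|e_{N,n,r_n(T_N)}|$ eventually satisfies
\[
\Delta_N^2\leq6b\Bigl(\varsigma_N^2\log N+\sup_{m\geq\varsigma_N^{-2}}\frac{\log m}{m}\Bigr)\longrightarrow0.
\]

\paragraph{Passage to the latent space.}
As in (\ref{eq.select}), the score $v(\widehat z^*_{T_N})$ is within $2\Delta_N$ of $\max_{n\leq N}v(X_n)$, so it converges to $\sup_nv(X_n)$. By Proposition \ref{prop.search}, almost surely every $X\in\mathcal X_\infty=\tilde{\mathcal X}$ is a limit of points $X_n$. Lower semicontinuity then gives $v(X)\leq\sup_nv(X_n)$. Thus $\sup_nv(X_n)=\sup_{X\in\mathcal X_\infty}v(X)$. \qed

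\subsection{Proof of Corollary \ref{cor.mc}}
\label{sec.proof_mc}

Fix $n$ and $t$, put $D_i=\bm f(z_n;\widehat{\bm W}_i)$, and let $\widehat\mu$ and $\widehat\sigma$ be the sample mean and sample standard deviation of $D_1,\ldots,D_K$. Each $D_i$ has the same conditional law as $V_n$ given $\F_t$, so $\E|\widehat\mu|\leq\E|V_n|$. Also,
\[
\widehat\sigma^2=\frac1{K-1}\sum_{i=1}^K(D_i-\widehat\mu)^2\leq\frac1{K-1}\sum_{i=1}^K\bigl(D_i-\mu_t(z_n)\bigr)^2,
\]
so $\E[\widehat\sigma\mid\F_t]\leq\sqrt2\,\sigma_t(z_n)$. The derivation of (\ref{eq.bounds}) did not involve the sampling rule. The estimated moments therefore satisfy (\ref{eq.bounds}) with $\sqrt2\,s_n$ in place of $s_n$. The rest of Appendix \ref{sec.proof_main} uses only these bounds and the nonnegativity of the standard deviation, so it applies unchanged. \qed

\end{document}
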